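# A short convergence proof for the auxiliary principle algorithm for perturbed systems of multi-valued mixed quasi-equilibrium-like problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahaman, Pang, Ishtyak and Ahmad studied a perturbed system of two multi-valued mixed quasi-equilibrium-like problems in Hilbert spaces. Their main theorem states that, under convexity, strong monotonicity and Lipschitz hypotheses and a smallness condition on the constants, the system is solvable and an auxiliary principle algorithm converges strongly to a solution. We give a short proof based on one inequality. Combined with separation in $\mathbb R^n$, weak compactness and Minty's segment argument, the inequality shows that the iterates exist. Applied to consecutive iterates, it shows that they converge. The proof uses neither the Fan-KKM theorem nor a fixed point theorem. It dispenses with the compactness hypothesis of the original theorem and weakens its smallness condition. As in the original proof, the difference inequality for the non-differentiable term is assumed also when the first argument is a difference of feasible points; an example shows that this cannot be omitted.

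**MSC:** 47H05; 49J40; 65K15; 90C33

**Keywords:** quasi-equilibrium-like problem; auxiliary principle; separation; strong convergence

## 1 Introduction

The equilibrium problem of Blum and Oettli [2] contains variational inequalities and convex minimization as special cases. When a non-differentiable term prevents the use of projections, one can turn to the auxiliary principle of Glowinski, Lions and Trémolières [3]. Part of the data is frozen at the current point, and the solution of the resulting problem becomes the next point. Kazmi and Khan [4] applied this technique to systems of variational-like inequalities. Ding [5] and Mahdioui and Chadli [6] applied it to systems of mixed equilibrium problems.

In 2017, Rahaman *et al.* [1] treated a system with multi-valued data and a quadratic perturbation. Their main result, [1, Theorem 4.1], gives the existence of a solution and the strong convergence of their algorithm. They solve an auxiliary problem by the Fan-KKM theorem [7], using two families of sets and a compactness hypothesis. They then make separate estimates for uniqueness and for convergence.

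In this article we derive their theorem, under weaker hypotheses, from the single inequality (6) below. When its two parameters are equal, (6) says that certain matrices have a nonpositive quadratic form on the positive orthant. One separating hyperplane then gives the finite intersection property that leads to the next iterate. When the parameters differ, (6) is the contraction estimate. The argument also settles a point not addressed in [1]: the element $z_i^{n+1}$ in the algorithm must satisfy an inequality and a distance bound simultaneously.

The ingredients are classical. Solving a monotone problem through finite systems of inequalities and a passage along segments is Minty's method [8, 9]; see also [2] for bifunctions. The separation step is the theorem of the alternative behind Ville's proof of the minimax theorem [10]. Granas and Lassonde [11] showed that Brouwer's theorem can be avoided for KKM maps with convex values, and Lassonde [12] relates this to Minty's theorem. Removing a quadratic term by convexity is a standard auxiliary problem argument (see [13]), and the selection rule is Nadler's [14]. Our contribution is the reduction of [1, Theorem 4.1] to these steps. No result of [1] is used.

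## 2 Preliminaries and formulation of problem

For $i\in I=\{1,2\}$, let $K_i$ be a nonempty closed convex subset of a real Hilbert space $H_i$. Let $\mathrm{CB}(H_i)$ denote the nonempty closed bounded subsets of $H_i$, with the Hausdorff metric $\mathcal D$. The data are constants $\alpha_i\ge0$, $\rho_i>0$ and mappings

$$N_i,\phi_i:H_i\times H_i\to\mathbb R,\qquad M_i:H_i\times H_i\to H_i,\qquad \eta_i:K_i\times K_i\to H_i,$$

$$f_i:K_i\to K_i,\qquad g_i:K_i\to H_i.$$

We are also given mappings $A_i,T_i,S_i,B_i$ into $\mathrm{CB}(H_i)$, defined on $K_i$, $K_1$, $K_2$ and $K_1\times K_2$, respectively. Put

$$e_i(y,x)=\eta_i(f_i(y),f_i(x)),\qquad G_i=g_i\circ f_i .$$

The problem of [1] is to find $(x_1,x_2)\in K_1\times K_2$, $u_i\in T_i(x_1)$, $v_i\in S_i(x_2)$, $w_i\in B_i(x_1,x_2)$ and $z_i\in A_i(x_i)$ such that, for $i\in I$ and all $y\in K_i$,

$$N_i(z_i,e_i(y,x_i))+\langle M_i(u_i,v_i)+w_i,e_i(y,x_i)\rangle+\phi_i(x_i,y)-\phi_i(x_i,x_i)+\alpha_i\|f_i(y)-f_i(x_i)\|^2\ge0. \tag{1}$$

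The following conditions are imposed for each $i\in I$. We omit the index $i$, and all constants are positive.

**Assumption (H)**

(i) $f$ is affine, and $\|f(x)-f(y)\|\ge\beta\|x-y\|$ on $K$.

(ii) $\eta$ is affine in its first argument, $\eta(x,y)=-\eta(y,x)$, and $\|e(x,y)\|\le\kappa\|x-y\|$ on $K$.

(iii) $N$ is upper semicontinuous and is convex in its second argument. For $x,y\in K$, $z\in A(x)$ and $z'\in A(y)$, we have $N(z,0)=0$ and
$$N(z,e(y,x))+N(z',e(x,y))\le-\varrho\|f(x)-f(y)\|^2 .$$

(iv) For $x,y\in K$, we have $\|G(x)-G(y)\|\le\sigma\|x-y\|$ and
$$\langle G(x)-G(y),e(x,y)\rangle\ge-\varepsilon\|f(x)-f(y)\|^2,$$
where $\varepsilon<\rho\varrho$.

(v) $\phi$ is linear in its first argument, $\phi(x,\cdot)$ is convex on $K$ for $x\in K$, and $|\phi(a,b)|\le\gamma\|a\|\|b\|$. Moreover,
$$\phi(a,y)-\phi(a,y')\le\phi(a,y-y')\qquad\text{for } y,y'\in K,\ a\in K\cup(K-K).$$

(vi) $\|M(u,v)-M(u',v')\|\le\mu\|u-u'\|+\xi\|v-v'\|$. The mappings $T,S,A$ are $\mathcal D$-Lipschitz with constants $\delta,\tau,\varsigma$, and
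$$\mathcal D(B(x_1,x_2),B(x_1',x_2'))\le\zeta\|x_1-x_1'\|+\nu\|x_2-x_2'\|.$$

**Remark 2.1** These conditions are among the hypotheses of [1, Theorem 4.1], with two conventions made explicit. First, upper semicontinuity has its usual meaning, which is implied by the condition printed in [1, Definition 2.1]. Second, (v) is Assumption (\*) of [1] in the form used there. The constant $\gamma$ is the bound appearing in [1, (18)], and the derivation of [1, (21)] applies the difference inequality with $a=x_1^n-x_1^{n-1}$. Example 4.1(b) shows that the theorem is false if only $a\in K$ is allowed.

We use three textbook facts (see [15]).

- **(F1)** Two disjoint nonempty closed convex subsets of $\mathbb R^n$, one of them compact, can be strictly separated by a hyperplane.
- **(F2)** In a Hilbert space, closed convex sets are weakly closed, and they are weakly compact if bounded.
- **(F3)** A real-valued convex function on a Hilbert space is continuous if it is locally bounded above. A continuous convex function on a nonempty closed convex set has a continuous affine minorant.

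## 3 The auxiliary problem and existence result

In this section we assume (H), fix $i$, and omit it from the notation. Put
$$m=(\rho\varrho-\varepsilon)\beta^2>0 .$$
For a parameter $\omega=(x,p)\in K\times H$ and for $t,y\in K$, $z\in A(t)$, define

$$F_\omega(t,z,y)=\rho N(z,e(y,t))+\langle G(t)-G(x)+\rho p,\,e(y,t)\rangle+\rho\,[\phi(x,y)-\phi(x,t)]. \tag{2}$$

Each step of the algorithm in [1] asks for $t\in K$ and $z\in A(t)$ such that

$$F_\omega(t,z,y)+\rho\alpha\|f(y)-f(t)\|^2\ge0\qquad\text{for all }y\in K. \tag{3}$$

**Lemma 3.1** *The function $F$ has the following properties.*

(a) *$F_\omega(t,z,\cdot)$ is convex and continuous, and it vanishes at $t$. For fixed $y$, the function $(\omega,t,z)\mapsto F_\omega(t,z,y)$ is upper semicontinuous.*

(b) *Condition* (3) *is equivalent to*
$$F_\omega(t,z,y)\ge0\qquad\text{for all }y\in K. \tag{4}$$

(c) *Let $\omega=(x,p)$, $\omega'=(x',p')$, $z\in A(t)$ and $z'\in A(t')$, and put*
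$$\ell(\omega,\omega')=(\kappa\sigma+\rho\gamma)\|x-x'\|+\rho\kappa\|p-p'\|. \tag{5}$$
*Then*
$$F_\omega(t,z,t')+F_{\omega'}(t',z',t)\le-m\|t-t'\|^2+\ell(\omega,\omega')\,\|t-t'\|. \tag{6}$$

*Proof* (a) By (H)(i) and (ii), $e$ is skew and affine in each variable. Hence
$$e(y,t')-e(y,t)=4e\Big(\frac{y+t}2,\frac{y+t'}2\Big)-e(t,t'),$$
so $e$ is $3\kappa$-Lipschitz in each variable. By (H)(v),
$$|\phi(a,y)-\phi(a,y')|\le\gamma\|a\|\|y-y'\|\qquad(y,y'\in K,\ a\in K\cup(K-K)). \tag{7}$$
Together with $|\phi(x,y)-\phi(x',y)|\le\gamma\|x-x'\|\|y\|$, this makes $\phi$ continuous on $K\times K$. The convex function $N(z,\cdot)$ is upper semicontinuous, hence continuous by (F3). All the claims now follow from (2).

(b) Clearly (4) implies (3). Conversely, apply (3) at $t+s(y-t)$, where $0<s\le1$. By (a) and the affinity of $f$,
$$sF_\omega(t,z,y)+s^2\rho\alpha\|f(y)-f(t)\|^2\ge0 .$$
Divide by $s$ and let $s\to0$.

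(c) The left side of (6) equals
$$\begin{aligned}
&\rho\,[N(z,e(t',t))+N(z',e(t,t'))]-\langle G(t)-G(t'),e(t,t')\rangle\\
&\quad+\langle G(x)-G(x')+\rho(p'-p),e(t,t')\rangle+\rho\,[\phi(x-x',t')-\phi(x-x',t)].
\end{aligned}$$
By (H)(iii), (iv) and (i), the first line is at most $-(\rho\varrho-\varepsilon)\|f(t)-f(t')\|^2\le-m\|t-t'\|^2$. By (H)(ii), (iv) and (7), the second line is at most $\ell(\omega,\omega')\|t-t'\|$. □

**Theorem 3.1** *Under Assumption* (H)*, for each $\omega\in K\times H$ there is $t\in K$ such that* (4) *holds for every $z\in A(t)$.*

*Proof* Write $F=F_\omega$. For $y\in K$ and $z\in A(y)$, put
$$h_{y,z}(t)=F(y,z,t)+\frac m2\|t-y\|^2,\qquad C_{y,z}=\{t\in K:h_{y,z}(t)\le0\}.$$
Each $C_{y,z}$ is closed and convex. It is bounded because $F(y,z,\cdot)$ has a continuous affine minorant. Thus it is weakly compact.

We first show that these sets have a common point. Take finitely many pairs $(y_j,z_j)$, $1\le j\le n$, and let $P$ be the matrix with entries $P_{jk}=h_{y_j,z_j}(y_k)$. Inequality (6) with $\omega'=\omega$ gives $P_{jk}+P_{kj}\le0$. Therefore $q^{\top}Pq\le0$ for every $q$ in the unit simplex $\Sigma\subset\mathbb R^n$.

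Suppose that $P\Sigma$ does not meet the cone $(-\infty,0]^n$. By (F1) there is $q\ne0$ with
$$q^{\top}P\lambda>\sup\{q^\top b:b\le0\}\qquad\text{for all }\lambda\in\Sigma.$$
The supremum is finite, so $q\ge0$ and the supremum is $0$. Scaling $q$ into $\Sigma$ and taking $\lambda=q$ gives $q^{\top}Pq>0$, a contradiction.

Hence $P\lambda\le0$ for some $\lambda\in\Sigma$. By convexity,
$$h_{y_j,z_j}\Big(\sum_k\lambda_ky_k\Big)\le(P\lambda)_j\le0\qquad(1\le j\le n).$$
The sets $C_{y,z}$ thus have the finite intersection property, and so they have a common point $t$. In particular,
$$F(y,z,t)\le0\qquad\text{for all }y\in K,\ z\in A(y). \tag{8}$$

Now let $z\in A(t)$ and $y\in K$ be arbitrary, and put $y_s=(1-s)t+sy$ for $0<s\le1$. Since $A$ is $\mathcal D$-Lipschitz, we can choose $z_s\in A(y_s)$ with $z_s\to z$ as $s\to0$. By Lemma 3.1(a) and (8),
$$0=F(y_s,z_s,y_s)\le(1-s)F(y_s,z_s,t)+sF(y_s,z_s,y)\le sF(y_s,z_s,y).$$
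Upper semicontinuity gives $F(t,z,y)\ge\limsup_{s\to0}F(y_s,z_s,y)\ge0$. □

## 4 Iterative algorithm and convergence analysis

We restore the index $i$. The following is [1, Algorithm 4.1], with its evident index misprints corrected.

**Iterative Algorithm 4.1** Start from any $x^0=(x_1^0,x_2^0)\in K_1\times K_2$. At every stage $n\ge0$, the selections are required to satisfy
$$u_i^n\in T_i(x_1^n),\quad v_i^n\in S_i(x_2^n),\quad w_i^n\in B_i(x_1^n,x_2^n),\quad z_i^n\in A_i(x_i^n),$$
and at $n=0$ they are otherwise arbitrary. Given stage $n$, put
$$p_i^n=M_i(u_i^n,v_i^n)+w_i^n,\qquad\omega_i^n=(x_i^n,p_i^n).$$
Choose stage $n+1$ so that the following hold.

- For $i\in I$, the pair $(t,z)=(x_i^{n+1},z_i^{n+1})$ satisfies (3) with $\omega=\omega_i^n$.
- Let $\Phi$ be any of $T_i,S_i,B_i,A_i$, regarded as a mapping on $K_1\times K_2$, and let $a^n\in\Phi(x^n)$ be the corresponding selection. Then
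$$\|a^{n+1}-a^n\|\le\Big(1+\frac1{n+1}\Big)\mathcal D\big(\Phi(x^{n+1}),\Phi(x^n)\big). \tag{9}$$

**Theorem 4.1** *Let Assumption* (H) *hold for $i=1,2$, and put $m_i=(\rho_i\varrho_i-\varepsilon_i)\beta_i^2$. Suppose that*

$$\begin{aligned}
\theta_1&:=\frac{\kappa_1\sigma_1+\rho_1\gamma_1+\rho_1\kappa_1(\mu_1\delta_1+\zeta_1)}{m_1}+\frac{\rho_2\kappa_2(\mu_2\delta_2+\zeta_2)}{m_2}<1,\\
\theta_2&:=\frac{\kappa_2\sigma_2+\rho_2\gamma_2+\rho_2\kappa_2(\xi_2\tau_2+\nu_2)}{m_2}+\frac{\rho_1\kappa_1(\xi_1\tau_1+\nu_1)}{m_1}<1.
\end{aligned} \tag{10}$$

*Then every step of Algorithm* 4.1 *can be carried out. For any choices that the algorithm allows, the sequences $x_i^n,u_i^n,v_i^n,w_i^n,z_i^n$ converge strongly, and their limits form a solution of* (1)*.*

*Proof* *Existence of the iterates.* Given stage $n$, take $x_i^{n+1}$ from Theorem 3.1 with $\omega=\omega_i^n$. Then choose the selections to satisfy (9). This is possible because
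$$\operatorname{dist}(a^n,\Phi(x^{n+1}))\le\mathcal D(\Phi(x^{n+1}),\Phi(x^n)),$$
and we may take $a^{n+1}=a^n$ when the right side is zero. Theorem 3.1 covers every element of $A_i(x_i^{n+1})$, so (3) holds for the chosen $z_i^{n+1}$.

*Convergence.* Consider any run of the algorithm. Put $r_{i,n}=\|x_i^{n+1}-x_i^n\|$, $r_n=r_{1,n}+r_{2,n}$ and $\theta=\max\{\theta_1,\theta_2\}$. By Lemma 3.1(b),
$$F_{\omega_i^n}(x_i^{n+1},z_i^{n+1},y)\ge0\qquad\text{for all }y\in K_i,\ n\ge0. \tag{11}$$
For $n\ge1$, apply (6) to $(\omega_i^{n-1},x_i^n,z_i^n)$ and $(\omega_i^n,x_i^{n+1},z_i^{n+1})$. Its left side is nonnegative by (11), so
$$m_ir_{i,n}\le(\kappa_i\sigma_i+\rho_i\gamma_i)\,r_{i,n-1}+\rho_i\kappa_i\|p_i^n-p_i^{n-1}\|.$$
By (9) and (H)(vi),
$$\|p_i^n-p_i^{n-1}\|\le\frac{n+1}n\big[(\mu_i\delta_i+\zeta_i)\,r_{1,n-1}+(\xi_i\tau_i+\nu_i)\,r_{2,n-1}\big].$$
Substituting, dividing by $m_i$ and summing over $i$, we obtain $r_n\le\frac{n+1}n\theta\,r_{n-1}$. Thus
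$$r_n\le(n+1)\theta^nr_0 . \tag{12}$$
Therefore $\sum r_n<\infty$, and $x^n$ converges to some $x=(x_1,x_2)\in K_1\times K_2$.

Each $\Phi$ in (9) is $\mathcal D$-Lipschitz, so $\|a^{n+1}-a^n\|=O(r_n)$ and $a^n$ converges to some $a$. This limit belongs to the closed set $\Phi(x)$, because
$$\operatorname{dist}(a,\Phi(x))\le\|a-a^n\|+\mathcal D(\Phi(x^n),\Phi(x))\to0 .$$
Denote these limits by $u_i,v_i,w_i,z_i$.

*The limit is a solution.* We have $\omega_i^n\to\omega_i:=(x_i,M_i(u_i,v_i)+w_i)$. By (11) and upper semicontinuity, $F_{\omega_i}(x_i,z_i,y)\ge0$ for all $y\in K_i$. The two $G_i$ terms in (2) now cancel. Dividing by $\rho_i$ and adding $\alpha_i\|f_i(y)-f_i(x_i)\|^2\ge0$ gives (1). □

**Remark 4.1** Theorem 4.1 contains [1, Theorem 4.1]. That theorem assumes $\varepsilon_i=\alpha_i\rho_i$ and $3\varepsilon_i<\rho_i\varrho_i$. Its condition (18) is our (10) with $m_i$ replaced by the smaller positive number $(\rho_i\varrho_i-3\varepsilon_i)\beta_i^2$, and so it implies (10). We have not used the relation $\varepsilon_i=\alpha_i\rho_i$, the compactness condition (viii) of [1, Theorem 3.1], or the separate continuity assumptions on $\eta_i$ and $g_i$ made there. By (12), all the sequences converge with error $O(n\theta^n)$. Lemma 3.1(b), applied with $t=x$, also shows that under (H) the solution set of (1) does not depend on $\alpha_1,\alpha_2\ge0$.

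The following example is not needed for the proof. It explains our formulation of the auxiliary problem and of (H)(v).

**Example 4.1** For both indices, take $H=\mathbb R^2$, $K=\{1\}\times[-\frac1{10},\frac1{10}]$ and
$$f=\mathrm{id},\quad\eta(y,x)=y-x,\quad A(x)=\{x\},\quad N(z,b)=\langle z,b\rangle,\quad g=0,\quad M=0,\quad T=S=B=\{0\}.$$
Let $\rho=\varrho=\beta=\kappa=1$ and $\alpha=\varepsilon=\frac16$. The constants $\sigma,\mu,\xi,\zeta,\nu$ can be taken arbitrarily small, and the compactness condition of [1] holds with $D=K$. Write $y^{(2)}$ for the second coordinate of $y$.

(a) In [1, (6)] the element $z$ is fixed in $A(x)$, whereas the algorithm requires $z\in A(t)$, as in (3). Take $\phi=0$ and $x=z=(1,0)$. The problem with fixed $z$ reads $\frac16\|y-t\|^2\ge0$, and every $t\in K$ solves it. Thus the uniqueness asserted in [1, Theorem 3.1] fails for fixed $z$. For (3), the point $t$ is unique by Lemma 3.1(b) and (6).

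(b) Take $\phi(a,y)=\langle a,b(y)\rangle$, where $b(y)=(0,2y^{(2)})$ for $y\in K$ and $b(y)=(\|y\|/5,0)$ otherwise. Then $\phi$ is linear in $a$, affine in $y\in K$, and bounded with $\gamma=\frac15$. In particular, [1, (18)] holds. For $a,y,y'\in K$,
$$\phi(a,y)-\phi(a,y')=2a^{(2)}(y^{(2)}-y'^{(2)})\le\tfrac15\|y-y'\|=\phi(a,y-y').$$
However, one step of the algorithm replaces $x^{(2)}$ by the projection of $-2x^{(2)}$ onto $[-\frac1{10},\frac1{10}]$. Starting from $x^{(2)}=\frac1{10}$, the iterates alternate between the endpoints of $K$. So the difference inequality cannot be restricted to $a\in K$.

## 5 Conclusion

Under Assumption (H) and condition (10), the algorithm of Rahaman *et al.* is well defined and converges strongly to a solution of (1). Both facts come from inequality (6), and beyond it the proof needs only elementary convex analysis and the completeness of the spaces. This recovers the main theorem of [1] without the Fan-KKM theorem or a compactness hypothesis, and with a weaker restriction on the constants.
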